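\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Radv}{R^{\mathrm{adv}}_K}
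\newcommand{\Riid}{R^{\mathrm{iid}}_K}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmax}{argmax}

\title{\huge The Price of Adversarial Rewards in\\ Horizon-free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horizon-free regret is achievable in linear mixture MDPs with adversarial rewards, but the known bound contains a term in $\log|\cS|$ that is absent when the reward is fixed, and this term cannot be removed in the worst case. We ask how much of this cost, \emph{in a given MDP}, is due to the adversary. We prove that for every known transition kernel and every number of episodes $K$, the full-information minimax regret under adversarial rewards exceeds the minimax pseudo-regret under i.i.d.\ rewards by a factor of at most
\[
O\Big(\sqrt{\log\log\min\{|\cS||\cA|,\ |\cA|^H\}}\Big).
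\]
Here $\cS$ and $\cA$ are the state and action spaces and $H$ is the horizon. We construct MDPs in which this factor is attained. Up to the same factor, we determine the adversarial minimax regret of every MDP: it is $\sqrt K$ times a square-root variant of the capacity of the channel from policies to state-action pairs. This identifies the kernels that admit horizon-free learning. Finally, for an unknown $d$-dimensional linear mixture kernel, we give an algorithm whose regret is at most the minimax regret of the true kernel plus $\tilde O(d\sqrt K)$, with no other dependence on $|\cS|$ or $|\cA|$.
\end{abstract}

\section{Introduction}

A long planning horizon need not make reinforcement learning (RL) statistically hard. When the return of an episode is normalized to $[0,1]$, both tabular Markov decision processes (MDPs) and linear mixture MDPs can be learned with regret that is only polylogarithmic in the horizon $H$ \citep{zhang2021,zhou2022}. \citet{ji2023} extended this \emph{horizon-free} guarantee to rewards in $[0,1/H]$ that an adversary picks anew in each episode. For a $d$-dimensional linear mixture MDP, their regret over $K$ episodes is $\tilde O\big((d+\log(|\cS|^2|\cA|))\sqrt K+d^2\big)$. The dependence on $|\cS|$ has no counterpart for a fixed reward. They justify it by a tree with $|\cA|^H$ leaves, on which the regret has order $\sqrt{HK\log|\cA|}$ even though the transition is known.

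That example concerns a single kernel. It does not say which other large MDPs are hard. It also leaves the cause of the hardness unclear, because a fixed reward and an adversarial reward differ in two ways: the latter is unknown, and it is non-stationary. Rewards drawn i.i.d.\ from an unknown distribution have only the first property. This suggests the following question.

\begin{center}
\emph{In a given MDP, how much harder are adversarial rewards than i.i.d.\ rewards,\\ and which property of the transition kernel determines the regret?}
\end{center}

We answer both parts under the reward and feedback model of \citet{ji2023}. Let $\Radv(\PP)$ and $\Riid(\PP)$ be the two minimax values for a known kernel $\PP$. Our bounds involve a number $M\ge1$, defined in \eqref{eq:M}, whose order is at most the smallest of $\log\log(|\cS||\cA|)$, $\log(H\log|\cA|)$ and $\log K$. Our contributions are the following.

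\begin{itemize}
\item We prove that $\Radv(\PP)=O\big(\sqrt M\,\Riid(\PP)\big)$ for every kernel and every $K$. Thus a kernel that is horizon-free for i.i.d.\ rewards is horizon-free for adversarial rewards, however many states it has. The factor is optimal: we construct MDPs with two actions in which the ratio is $\Theta(\sqrt{\log\log|\cS|})=\Theta(\sqrt{\log H})$.
\item We define the \emph{root capacity} $\Gamma_K(\PP)$ of a kernel and show that $\Radv(\PP)$ lies between $\Gamma_K(\PP)\sqrt{K/M}$ and $\Gamma_K(\PP)\sqrt K$, up to absolute constants. Both ends are attained. Bounds based on the number of states, on coverability or on Shannon capacity can all be too large by a power of $H$.
\item For linear mixture MDPs with unknown transition, we give an algorithm with regret $\Radv(\PP)+O\big(d\sqrt K\log(dKH)\big)$. The first term is the exact minimax regret of a learner who is told the kernel. The algorithm is not computationally efficient.
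\end{itemize}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\log_+t=\max\{\log t,0\}$, with natural logarithms. The simplex over a finite set is $\Delta(\cdot)$, and $\TV$ is total variation distance. For a vector $z$ and a set $B$ of coordinates, $z(B)=\sum_{x\in B}z(x)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only, while $\tilde O$ also hides logarithms of $d$, $H$, $K$ and $1/\delta$.

\section{Related Work}

\paragraph{RL with adversarial reward}
Online MDPs were introduced by \citet{evendar2009}. For known transitions, \citet{zimin2013} run entropic mirror descent over occupancy measures. Together with the recent upper and lower bounds of \citet{schlisselberg2026}, this gives the full-information rate $\sqrt{K\min\{H\log|\cA|,\log(|\cS||\cA|/H)\}}$, in our normalization, for the worst layered MDP of a given size. For unknown tabular transitions, \citet{tiapkin2025} narrowed the gap between the adversarial and stochastic rates, and \citet{li2026} and \citet{zhang2026} obtained the minimax rate up to logarithms. Linear mixture MDPs \citep{ayoub2020} with adversarial rewards were studied by \citet{cai2020}, \citet{he2022} and \citet{ji2023}. These results are optimal, where they are, in the worst case over kernels. We are not aware of an earlier comparison of the two reward models that holds kernel by kernel.

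\paragraph{Online learning and martingale variation}
Minimax duality expresses adversarial regret through martingales \citep{abernethy2009}, and a nearly optimal regularizer exists for general online linear problems \citep{srebro2011,gatmiry2025}. These results do not compare adversarial and i.i.d.\ data. In general the two can be far apart: for $n$ threshold classifiers the ratio has order $\sqrt{\log n}$ \citep{bendavid2009}. The maximal variation of martingales of probabilities was studied by \citet{mertens1977}, \citet{neyman2013} and \citet{sandomirskiy2014}. The last paper uses functionals of the form $\sum_xp(x)\sqrt{\log(1/p(x))}$ for martingales that may move in the whole simplex. Our martingales are confined to the occupancy polytope of a given MDP. Our regularizer is a truncated version of the root-logarithmic regularizer of \citet{negrea2021}, and we do not claim it as new.

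\paragraph{Information measures of an MDP}
The Shannon capacity of the channel from an agent's choices to its future state is called empowerment \citep{klyubin2005}. \citet{eysenbach2022} relate the capacity-achieving state distribution to the best initialization for a worst-case reward under a KL adaptation cost. Coverability \citep{xie2023} is the analogous worst-case density ratio. Our lower bounds borrow threshold decoding \citep{shannon1957}, superposition codes \citep{cover1972} and ideas from channel resolvability \citep{han1993}.

\section{Preliminaries}

\subsection{MDPs and occupancy measures}

An episodic MDP has a finite state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, a horizon $H$, an initial state $s_1$ and a kernel $\PP(s'|s,a)$. Put $\cX=\cS\times\cA$. In episode $k$ the learner executes a Markov policy $\pi^k=\{\pi^k_h:\cS\to\Delta(\cA)\}_{h=1}^H$ and observes $s^k_1,a^k_1,\dots,s^k_{H+1}$. It then sees the whole reward function $r^k:\cX\to[0,1/H]$. This function may depend on earlier episodes, but not on the random choices made in episode $k$. Step-dependent rewards and kernels are covered by including $h$ in the state.

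The \emph{occupancy measure} of $\pi$ is the law of the state-action pair at a uniformly random step:
\[
z^\pi(x)=\frac1H\sum_{h=1}^H\Pr\big((s_h,a_h)=x\mid\pi,\PP\big).
\]
With $u^k=Hr^k\in[0,1]^{\cX}$, the value of $\pi$ in episode $k$ is $\la z^\pi,u^k\ra$. Let $\Pi$ be the finite set of deterministic Markov policies. The set $\cZ\subseteq\Delta(\cX)$ of occupancy measures of all Markov policies is the convex hull of $\{z^\pi:\pi\in\Pi\}$ \citep{altman1999}. Writing $z^k=z^{\pi^k}$, we define
\[
\text{Regret}(K)=\max_{z\in\cZ}\sum_{k=1}^K\la z-z^k,u^k\ra .
\]

\subsection{Two minimax values}

When $\PP$ is known, a learner is a sequence of maps $(u^1,\dots,u^{k-1})\mapsto z^k\in\cZ$. Internal randomness and observed trajectories do not help against rewards fixed in advance, since $z^k$ can be replaced by its expectation.

\begin{definition}
For a kernel $\PP$, let
\begin{align*}
\Radv(\PP)&=\inf_{\text{learner}}\ \sup_{u^1,\dots,u^K}\ \text{Regret}(K),\\
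\Riid(\PP)&=\inf_{\text{learner}}\ \sup_{\mathcal D}\ \max_{z\in\cZ}\ \EE\sum_{k=1}^K\la z-z^k,u^k\ra .
\end{align*}
In the second line, $u^1,\dots,u^K$ are i.i.d.\ from a distribution $\mathcal D$ on $[0,1]^{\cX}$. The coordinates of a single $u^k$ may be correlated.
\end{definition}

Clearly $\Riid(\PP)\le\Radv(\PP)$. Our result for unknown transitions uses the following assumption, with no norm constraints on the features or the parameter.

\begin{assumption}[Linear mixture MDP]\label{ass:mixture}
There are a known map $\phi:\cS\times\cA\times\cS\to\RR^d$ and an unknown $\theta^*\in\RR^d$ such that $\PP(s'|s,a)=\la\phi(s'|s,a),\theta^*\ra$.
\end{assumption}

\subsection{Root capacity}

For an integer $T\ge1$ and $t\in[0,\infty]$, let
\[
g_T(t)=\sqrt{\min\{T,\log(e+t)\}} .
\]

\begin{definition}\label{def:cap}
For $\mu\in\Delta(\cX)$, let
\[
\Gamma_K(\PP,\mu)=\max_{\pi\in\Pi}\ \EE_{x\sim z^\pi}\,g_K\Big(\frac{z^\pi(x)}{\mu(x)}\Big).
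\]
This is a continuous function of $\mu$. The \emph{root capacity} of $\PP$ is $\Gamma_K(\PP)=\min_\mu\Gamma_K(\PP,\mu)$.
\end{definition}

The Shannon capacity of the channel $\pi\mapsto x\sim z^\pi$ is $\min_\mu\max_\pi\EE_{x\sim z^\pi}\log(z^\pi(x)/\mu(x))$. Root capacity takes a square root inside the expectation. By Jensen's inequality, $\Gamma_K(\PP)^2$ exceeds the Shannon capacity by at most $2$. We also define
\begin{equation}\label{eq:M}
\Lambda=\sum_{x\in\cX}\max_{z\in\cZ}z(x),\qquad L=\min\{K,\log\Lambda\},\qquad M=\log(e+L).
\end{equation}
Here $\Lambda$ is the coverability of $\cZ$. Every occupancy measure is at most $|\cA|^H$ times that of the uniform policy, so $2\le\Lambda\le\min\{|\cS||\cA|,|\cA|^H\}$. Taking $\mu(x)\propto\max_zz(x)$ shows that $1\le\Gamma_K(\PP)\le\sqrt{\log(e+\Lambda)}$.

\section{The Proposed Algorithms}\label{sec:alg}

\subsection{Root-logarithmic regularization on occupancy measures}

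For $t\ge0$, let $\varphi_T(t)=\int_0^tg_T(v)\,dv$ and $w_T(t)=(e+t)g_T(t)$. The function $\varphi_T$ is convex and continuously differentiable. We write $D_T(b,a)=\varphi_T(b)-\varphi_T(a)-g_T(a)(b-a)$ for its Bregman divergence. For a known kernel, Algorithm~\ref{alg:known} follows the leader regularized by
\[
\Phi_\mu(z)=\sum_{x\in\cX}\mu(x)\,\varphi_K\big(z(x)/\mu(x)\big).
\]

\begin{algorithm}[ht]
\caption{Root-logarithmic policy search}\label{alg:known}
\begin{algorithmic}[1]
\REQUIRE Kernel $\PP$, number of episodes $K$, reference measure $\mu\in\Delta(\cX)$ with full support
\FOR{$k=1,\dots,K$}
\STATE Choose $z^k\in\argmax_{z\in\cZ}\big\{\sum_{j<k}\la z,u^j\ra-\sqrt K\,\Phi_\mu(z)\big\}$
\STATE Execute a policy with occupancy measure $z^k$ and observe $u^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is used both for this algorithm and for the comparison with i.i.d.\ rewards.

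\begin{lemma}\label{lem:scalar}
Let $a,b\ge0$, and let $Y\ge0$ be a finitely supported random variable. Then:
\begin{enumerate}
\item[(i)] $|b-a|\le\sqrt T\,D_T(b,a)+\big(w_T(a)+w_T(b)\big)/\sqrt T$;
\item[(ii)] $w_T(\EE Y)\le3\,\EE w_T(Y)$;
\item[(iii)] $0\le\varphi_T(a)\le a\,g_T(a)\le w_T(a)\le a\,g_T(a)+e+a/2$.
\end{enumerate}
\end{lemma}

\subsection{Aggregation over candidate kernels}

Under Assumption~\ref{ass:mixture}, let $\cP$ be the set of all transition kernels of the form $\la\phi,\theta\ra$. It is compact and convex, and the linear space $V$ parallel to its affine hull has dimension at most $d$. By John's theorem, there are $\PP_0\in\cP$ and a Euclidean norm $\|\cdot\|$ on $V$, with unit ball $\mathbb B$, such that
\begin{equation}\label{eq:john}
\PP_0+\mathbb B\subseteq\cP\subseteq\PP_0+d\,\mathbb B .
\end{equation}
Put $\epsilon=1/(2KH)$ and $\iota=\log(5dKH)$. Let $\cN$ be a maximal $\epsilon$-separated subset of $\cP$. A volume comparison gives $\log|\cN|\le d\log(1+2d/\epsilon)\le d\iota$.

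Algorithm~\ref{alg:unknown} runs one known-kernel learner for each $\QQ\in\cN$ and scores it by the value it would earn if $\QQ$ were true. We write $z^\pi_\QQ$ for the occupancy measure of $\pi$ under $\QQ$. Running one learner per model follows the model aggregation approach of \citet{liu2025}. Likelihood-based confidence sets were used for horizon-free learning with a fixed reward by \citet{wang2025}.

\begin{algorithm}[ht]
\caption{Aggregation over candidate kernels}\label{alg:unknown}
\begin{algorithmic}[1]
\REQUIRE Confidence level $\delta$; for each $\QQ\in\cN$, a deterministic learner whose regret under $\QQ$ is at most $\Radv(\QQ)+1$ on every reward sequence
\STATE Set $\cN_1\leftarrow\cN$, $\beta\leftarrow3d\iota+2\log(1/\delta)$ and $\eta\leftarrow\sqrt{d\iota/K}$
\FOR{$k=1,\dots,K$}
\STATE For each $\QQ\in\cN$, let $\pi^{k,\QQ}$ be the policy that its learner outputs on $u^1,\dots,u^{k-1}$
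\STATE Draw $\QQ_k$ from $p_k(\QQ)\propto\ind\{\QQ\in\cN_k\}\exp\big(\eta\sum_{j<k}G_j(\QQ)\big)$
\STATE Execute $\pi^k=\pi^{k,\QQ_k}$, and observe the trajectory and $u^k$
\STATE For each $\QQ\in\cN$, set $G_k(\QQ)\leftarrow\la z_\QQ^{\pi^{k,\QQ}},u^k\ra$ and $\ell_k(\QQ)\leftarrow\sum_{j\le k}\sum_{h\le H}\log\QQ(s^j_{h+1}|s^j_h,a^j_h)$
\STATE Set $\cN_{k+1}\leftarrow\{\QQ\in\cN_k:\ell_k(\QQ)\ge\max_{\QQ'\in\cN_k}\ell_k(\QQ')-\beta\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Adversarial versus i.i.d.\ rewards}

\begin{theorem}\label{thm:main}
For every MDP and every $K\ge1$,
\[
\Riid(\PP)\ \le\ \Radv(\PP)\ \le\ C\sqrt M\,\Riid(\PP).
\]
\end{theorem}

\begin{remark}
Since $M\le\log(e+H\log|\cA|)$, the non-stationarity of the rewards never costs a power of $H$, whatever the size of $\cS$. The theorem needs both environments to have access to all bounded reward functions. If they are restricted to a subset, the threshold example above already gives a ratio of order $\sqrt{\log|\cA|}$ with one state.
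\end{remark}

\subsection{Regret upper bounds}

\begin{theorem}\label{thm:known}
On every reward sequence, Algorithm~\ref{alg:known} satisfies $\mathrm{Regret}(K)\le31\,\Gamma_K(\PP,\mu)\sqrt K$. Consequently $\Radv(\PP)\le31\,\Gamma_K(\PP)\sqrt K$.
\end{theorem}

\begin{theorem}\label{thm:unknown}
Under Assumption~\ref{ass:mixture}, for any $\delta\in(0,1)$, with probability at least $1-3\delta$ Algorithm~\ref{alg:unknown} satisfies
\[
\mathrm{Regret}(K)\le\Radv(\PP)+C\big(d\log(5dKH)+\log(1/\delta)\big)\sqrt K .
\]
\end{theorem}

\begin{remark}
The two theorems give regret $O(\Gamma_K(\PP)\sqrt K)+\tilde O(d\sqrt K)$ without knowledge of $\Gamma_K(\PP)$. This implies the rate of \citet{ji2023} and can be polynomially smaller. For example, suppose that with probability $H^{-1/2}$ the first step leads to the root of a binary tree of depth $H$, and otherwise to an absorbing state. Let $\mu$ be the occupancy measure of the uniform policy. Then $z^\pi/\mu\le2$ outside the tree and $z^\pi/\mu\le2^H$ inside it, so $\Gamma_K(\PP)=O(1)$. In contrast, $\log|\cS|$, $H\log|\cA|$ and $\log\Lambda$ all have order $H$, and the Shannon capacity has order $\sqrt H$.
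\end{remark}

\begin{remark}
The additive term in Theorem~\ref{thm:unknown} is optimal up to the logarithm. For large $K$, \citet{zhou2022} give a family with three states, $2^{d-1}$ actions and a fixed reward on which every algorithm has expected regret $\Omega(d\sqrt K)$; see also \citet{ji2023}. Every kernel in that family has $\Radv(\PP)=O(\sqrt{dK})$ by Theorem~\ref{thm:known}.
\end{remark}

\subsection{Hardness results}

The first result shows that root capacity is an obstruction in every MDP.

\begin{theorem}\label{thm:lower}
For every MDP and every $K\ge1$, we have $\Radv(\PP)\ge c\,\Gamma_K(\PP)\sqrt{K/M}$.
\end{theorem}

\begin{remark}
Since $M\le\log(e+K)$, Theorems~\ref{thm:main}, \ref{thm:known} and~\ref{thm:lower} show that three properties of a family of known kernels are equivalent: it admits $\tilde O(\sqrt K)$ regret under adversarial rewards; it admits $\tilde O(\sqrt K)$ pseudo-regret under i.i.d.\ rewards; and its root capacity is polylogarithmic in $H$ and $K$.
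\end{remark}

The second result shows that $\sqrt M$ cannot be improved in Theorem~\ref{thm:main} or in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:gap}
For every integer $m\ge1$, there is an MDP with $|\cA|=2$, $H=16^m$ and $\log|\cS|=\Theta(4^m)$ such that, for all $K\ge|\cS|$,
\[
\Riid(\PP)=\Theta(\sqrt K),\qquad\Radv(\PP)=\Theta(\sqrt{mK}),\qquad\Gamma_K(\PP)=\Theta(m),\qquad M=\Theta(m).
\]
\end{theorem}

\begin{remark}
The largest possible ratio $\Radv/\Riid$ for two-action MDPs is therefore $\Theta(\sqrt{\log\log|\cS|})$ as a function of the number of states, and $\Theta(\sqrt{\log H})$ as a function of the horizon. At the other end, Theorem~\ref{thm:known} is tight for an MDP with one state and large $K$, where the regret is $\Theta(\sqrt{K\log|\cA|})$ \citep{cesa2006}. So root capacity determines the regret up to a factor of order $\sqrt M$, and no better.
\end{remark}

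\section{Proof Overview}\label{sec:overview}

We outline the proof of Theorem~\ref{thm:main} and the example behind Theorem~\ref{thm:gap}. Complete proofs are in the appendices. Throughout, $N_j=2^{4^j}$.

\paragraph{From an adversary to a martingale.}
Under a least favorable reward process, the posterior mean of the best occupancy measure is a martingale. Its total movement bounds the regret.

\begin{lemma}\label{lem:dual}
There is a $\cZ$-valued martingale $(z_k)_{k=0}^K$ on a finite probability space such that $\Radv(\PP)\le\frac12\sum_{k=1}^K\EE\|z_k-z_{k-1}\|_1$.
\end{lemma}

\paragraph{A grid of times and scales.}
We cut the episodes into $m=\Theta(M)$ blocks. Let $p_{t,j}$ be the expected mass, at the end of block $t$, of the coordinates that grew by a factor larger than $N_j^2$ during the block. Only $m$ scales $j$ matter, and Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:grid-sketch}
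\Radv(\PP)\le C\sqrt{K/m}\,\Big(m+\sum_{t=1}^m\sum_{j=1}^m2^jp_{t,j}\Big).
\end{equation}

\paragraph{One i.i.d.\ distribution per diagonal.}
A random code turns any one cell of this grid into an i.i.d.\ lower bound. Treating cells separately would lose a factor $m^{3/2}$. The main step is that a single distribution can collect a whole diagonal, along which the scale increases with time.

\begin{lemma}\label{lem:diagonal}
Let $(y_j)_{j=0}^m$ be a $\cZ$-valued martingale on a finite probability space, with $4^m\le4K$. Let $p_j=\EE\sum_xy_j(x)\ind\{y_j(x)>N_j^2y_{j-1}(x)\}$. Then
\[
\sqrt K\sum_{j=1}^m2^jp_j\le64\,\Riid(\PP).
\]
\end{lemma}

To prove it, we let the martingale branch into $N_j$ independent copies at step $j$. Each node of the resulting tree claims the coordinates that grew sharply at that node. The numbers $N_j$ increase so fast that claims from different branches rarely collide. We hide a path in the tree and raise the mean reward on its level-$j$ coordinates by about $2^j/\sqrt K$. The occupancy measure at the end of the path collects all these biases, while the learner cannot locate any of them. The grid has $2m-1$ diagonals, so \eqref{eq:grid-sketch} yields the factor $\sqrt m$.

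\paragraph{Why the factor is attained.}
In the MDP of Theorem~\ref{thm:gap}, the agent spells out a word. With probability $2^{-j}$, the environment then retains only a random hash function and the $4^j$-bit hash of that word. Such a hash is informative only when about $N_j$ or fewer words are candidates. An adversary can shrink the candidate list over time and spend $K/m$ episodes at each scale, gaining $\sqrt{K/m}$ from each. An i.i.d.\ distribution must fix its candidates in advance, and we show that it gains only $O(\sqrt K)$ in total.

\section{Conclusion}

We compared adversarial and i.i.d.\ rewards in each individual MDP and found that the largest ratio of their minimax values is $\Theta(\sqrt{\log\log|\cS|})$ for two actions. Root capacity determines the adversarial regret of every kernel up to the same factor, and an unknown linear mixture kernel adds only $\tilde O(d\sqrt K)$. These results are statistical. Algorithm~\ref{alg:known} solves one convex program per episode once $\mu$ is given, but we do not provide an efficient way to find the best $\mu$, and Algorithm~\ref{alg:unknown} uses exponentially many candidates. We also leave open whether root capacity is tight up to a constant for layered MDPs with deterministic transitions.

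\appendix

\section{Proof of Lemmas in Sections~\ref{sec:alg} and~\ref{sec:overview}}

We omit the argument $\PP$ when the kernel is clear.

\subsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
(i) Let $t=\max\{a,b\}$. If $\log(e+t)\ge T$, then $|b-a|\le t\le w_T(t)/\sqrt T$. Otherwise $\varphi_T''=1/(2w_T)\ge1/(2w_T(t))$ on $[0,t]$, so $D_T(b,a)\ge(b-a)^2/(4w_T(t))$. Hence
\[
|b-a|\le2\sqrt{D_T(b,a)\,w_T(t)}\le\sqrt T\,D_T(b,a)+w_T(t)/\sqrt T .
\]

(ii) Let $Z=e+Y$ and $s=\EE Z$. Then $\EE[Z\ind\{Z\ge s/2\}]\ge s/2$. On the event $\{Z\ge s/2\}$ we have $\log s\le\log Z+\log2\le2\log Z$, so $g_T(\EE Y)\le\sqrt2\,g_T(Y)$. Therefore $w_T(\EE Y)=s\,g_T(\EE Y)\le2\sqrt2\,\EE[Zg_T(Y)]$.

(iii) The function $g_T$ is positive and nondecreasing, and $g_T(a)\le\sqrt{1+a/e}\le1+a/(2e)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
This is the usual duality argument \citep{abernethy2009}. Consider the finite game in which the adversary picks $b^1,\dots,b^K\in\{0,1\}^{\cX}$, the learner picks maps from past rewards to $\Pi$, and the payoff is the regret. Let $v$ be its value in mixed strategies.

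Let $\hat z^k(b^1,\dots,b^{k-1})$ be the mean occupancy measure of an optimal mixed learner. Given $u^1,\dots,u^K\in[0,1]^{\cX}$, take independent binary vectors with $\EE b^k=u^k$ and play $z^k=\EE\hat z^k(b^1,\dots,b^{k-1})$. For every $z\in\cZ$,
\[
\sum_k\la z-z^k,u^k\ra=\EE\sum_k\la z-\hat z^k,b^k\ra\le v .
\]
Thus $\Radv\le v$.

Now draw $(b^k)$ from an optimal mixed adversary. Let $z^*$ be a best occupancy measure in hindsight, and put $z_k=\EE[z^*\mid b^1,\dots,b^k]$. Playing $z_{k-1}$ in episode $k$ corresponds to a mixed strategy of the learner, so
\[
v\le\sum_k\EE\la z^*-z_{k-1},b^k\ra=\sum_k\EE\la z_k-z_{k-1},b^k\ra\le\frac12\sum_k\EE\|z_k-z_{k-1}\|_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diagonal}}

\begin{proof}
Let $(\cF_j)_{j=0}^m$ be the filtration of the martingale. We allow $\cF_0$ to be nontrivial.

\paragraph{The reward distributions.}
Take a rooted tree of depth $m$ in which each node at level $j-1$ has $N_j$ children. Level $j$ has $n_j=\prod_{i\le j}N_i$ nodes, and $N_j\le n_j\le N_j^{4/3}$. Label the root by a random atom of $\cF_0$. Given the label of a node at level $j-1$, label its children by independent atoms of $\cF_j$ drawn from the conditional law. Let $y_v\in\cZ$ be the value of the martingale on the label of $v$. Along any fixed path, these vectors have the law of $(y_0,\dots,y_m)$.

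A node $v$ at level $j\ge1$, with parent $v'$, \emph{claims} the set
\[
A_v=\{x:y_v(x)>N_j^2\,y_{v'}(x)\}.
\]
Assign each claimed coordinate to a claimant of the largest level, breaking ties in a fixed order. Let $B_v\subseteq A_v$ be the set assigned to $v$. The sets $B_v$ are disjoint.

Put $\Delta_j=2^j/(8\sqrt K)\le1/4$. For a leaf $\omega$ with path $v_0,\dots,v_m=\omega$, define a reward distribution $\mathcal D_\omega$ as follows. Draw independent Bernoulli variables $\xi_v$ for the non-root nodes, with mean $1/2+\Delta_j$ if $v=v_j$ and mean $1/2$ if $v$ is off the path. Set $u=\xi_v$ on $B_v$, and $u=1/2$ on unclaimed coordinates. The mean value of $z\in\cZ$ is then
\begin{equation}\label{eq:mean}
\frac12+\sum_{j=1}^m\Delta_j\,z(B_{v_j}).
\end{equation}
We bound the pseudo-regret of an arbitrary learner on average over the labels and an independent uniform leaf $\omega$.

\paragraph{The comparator.}
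Fix $\omega$ and $x$, and condition on the labels along the path. Given also the label of its parent, an off-path node at level $j$ claims $x$ with probability at most $N_j^{-2}$, by the martingale property and Markov's inequality. So the probability that some off-path node claims $x$ is at most $\sum_jn_jN_j^{-2}\le\sum_jN_j^{-2/3}<1/4$. If none does, then $x$ is assigned to its deepest claimant on the path, if it has one. Since the $\Delta_j$ double, in that case
\[
\sum_j\Delta_j\ind\{x\in B_{v_j}\}=\max_j\Delta_j\ind\{x\in A_{v_j}\}\ge\frac12\sum_j\Delta_j\ind\{x\in A_{v_j}\}.
\]
The set $A_{v_j}$ is determined by the path labels up to level $j$, so $\EE\,y_\omega(A_{v_j})=\EE\,y_{v_j}(A_{v_j})=p_j$. Multiplying by $y_\omega(x)$, summing over $x$ and taking expectations gives
\begin{equation}\label{eq:comparator}
\EE\sum_j\Delta_j\,y_\omega(B_{v_j})\ge\frac38\sum_j\Delta_jp_j .
\end{equation}

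\paragraph{The learner.}
Fix all labels and an episode $k$. Then $z^k$ is a function of the variables $\xi_v$ from the first $k-1$ episodes. Let $\EE_0$ denote expectation when all these variables are fair, and let $\cL_\omega$ be their likelihood ratio under $\mathcal D_\omega$. If the paths to $\omega$ and $\omega'$ agree exactly up to level $i$, then
\[
\EE_0[\cL_\omega\cL_{\omega'}]=\prod_{l=1}^i(1+4\Delta_l^2)^{k-1}\le\prod_{l=1}^ie^{4^l/16}\le n_i^{1/8}.
\]
For $v$ at level $j$, let $\cL_v$ be the average of $\cL_\omega$ over the leaves below $v$. Two independent uniform leaves below $v$ share their level-$i$ node with probability $n_j/n_i$, for $i\ge j$. Hence
\[
\EE_0\cL_v^2\le\sum_{i\ge j}\frac{n_j}{n_i}\,n_i^{1/8}\le2n_j^{1/8}.
\]
In the next display $v$ ranges over level $j$. Since $\sum_vz^k(B_v)\le1$,
\[
\EE\,z^k(B_{v_j})=\frac1{n_j}\EE_0\sum_v\cL_v\,z^k(B_v)\le\frac1{n_j}\EE_0\max_v\cL_v\le\frac1{n_j}\Big(\sum_v\EE_0\cL_v^2\Big)^{1/2}\le\sqrt2\,N_j^{-7/16}.
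\]
As $\sqrt2\sum_{j\ge1}2^jN_j^{-7/16}<1$, we obtain
\begin{equation}\label{eq:learner}
\EE\sum_j\Delta_j\,z^k(B_{v_j})\le\frac1{8\sqrt K}.
\end{equation}

Since $y_\omega\in\cZ$, equations \eqref{eq:mean}--\eqref{eq:learner} give
\[
\Riid\ge\frac{\sqrt K}8\Big(\frac38\sum_j2^jp_j-1\Big).
\]
By Lemma~\ref{lem:floor}, $\sqrt K/8\le2\Riid$. Rearranging proves the lemma.
\end{proof}

\section{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record a consequence of Lemma~\ref{lem:scalar}. Let $Y_0,\dots,Y_T$ be a nonnegative, finitely supported martingale with $Y_0=1$. Then $\sum_k\EE D_T(Y_k,Y_{k-1})=\EE\varphi_T(Y_T)-\varphi_T(1)\le\EE w_T(Y_T)$. Part (ii) gives $\EE w_T(Y_k)\le3\,\EE w_T(Y_T)$ for all $k$. Parts (i) and (iii) therefore yield
\begin{equation}\label{eq:variation}
\sum_{k=1}^T\EE|Y_k-Y_{k-1}|\le7\sqrt T\,\EE w_T(Y_T)\le7\sqrt T\,\big(4+\EE[Y_T\,g_T(Y_T)]\big).
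\end{equation}
The same bound holds for fewer than $T$ steps, by padding.

Let $m=\max\{1,\lceil\log_4L\rceil\}$. Then $L\le4^m\le4K$, $m\le K$ and $m\le2M$. Take the martingale of Lemma~\ref{lem:dual}, and split $[K]$ into $m$ consecutive blocks of length at most $T=\lceil K/m\rceil\le\min\{K,2K/m\}$. Let $y_0=z_0$, and let $y_t$ be the value at the end of block $t$. Draw $x\sim y_t$ and put
\[
\rho_t=y_t(x)/y_{t-1}(x),\qquad p_{t,j}=\Pr(\rho_t>N_j^2).
\]

Condition on the start of block $t$. Coordinates with $y_{t-1}(x)=0$ stay at zero. For every other coordinate, apply \eqref{eq:variation} to $z_k(x)/y_{t-1}(x)$ and multiply by $y_{t-1}(x)$. Summing over $x$, and using $g_T\le g_K$ and Lemma~\ref{lem:truncate}, we get
\[
\sum_{k\in\text{block }t}\EE\|z_k-z_{k-1}\|_1\le7\sqrt T\big(4+\EE g_K(\rho_t)\big)\le7\sqrt T\Big(7+\EE\sqrt{\min\{L,\log_+\rho_t\}}\Big).
\]
Since $\log N_j^2=4^j\log4$ and $L\le4^m$, every $\rho>0$ satisfies
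\[
\sqrt{\min\{L,\log_+\rho\}}\le3+3\sum_{j=1}^m2^j\ind\{\rho>N_j^2\}.
\]
Summing over the blocks gives
\begin{equation}\label{eq:grid}
\Radv\le\frac72\sqrt{\frac{2K}m}\Big(10m+3\sum_{t=1}^m\sum_{j=1}^m2^jp_{t,j}\Big).
\end{equation}

Fix an integer $s$ with $|s|<m$. For $j=0,\dots,m$, let $t(j)$ be $j+s$ clipped to $[0,m]$. Then $(y_{t(j)})_{j=0}^m$ is a martingale, and its $j$-th step is block $j+s$ whenever $j+s\in[m]$. Lemma~\ref{lem:diagonal} gives
\[
\sqrt K\sum_{j\in[m]:\ j+s\in[m]}2^jp_{j+s,j}\le64\,\Riid .
\]
Each pair $(t,j)$ appears for exactly one of the $2m-1$ values of $s$. Substituting into \eqref{eq:grid}, and using $\sqrt K\le16\Riid$ from Lemma~\ref{lem:floor}, we conclude that
\[
\Radv\le\frac72\sqrt{2m}\,(160+384)\,\Riid\le C\sqrt M\,\Riid .\qedhere
\]
\end{proof}

\section{Proof of the Regret Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
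Write $\Gamma=\Gamma_K(\PP,\mu)\ge1$ and $W(z)=\sum_x\mu(x)w_K(z(x)/\mu(x))$. For $\pi\in\Pi$, Lemma~\ref{lem:scalar}(iii) gives $\Phi_\mu(z^\pi)\le\Gamma$ and $W(z^\pi)\le\Gamma+4\le5\Gamma$. By Lemma~\ref{lem:scalar}(ii), $W\le15\Gamma$ on all of $\cZ$.

Let $\Psi_k$ be the objective that $z^k$ maximizes, for $k\le K+1$, and let $D$ be the Bregman divergence of $\Phi_\mu$. First-order optimality of $z^k$ gives $\Psi_k(z^{k+1})\le\Psi_k(z^k)-\sqrt K\,D(z^{k+1},z^k)$. Hence, by Lemma~\ref{lem:scalar}(i),
\begin{align*}
\Psi_{k+1}(z^{k+1})-\Psi_k(z^k)-\la z^k,u^k\ra&\le\|z^{k+1}-z^k\|_1-\sqrt K\,D(z^{k+1},z^k)\\
&\le\frac{W(z^k)+W(z^{k+1})}{\sqrt K}\le\frac{30\Gamma}{\sqrt K}.
\end{align*}
Sum over $k$. We have $\Psi_1(z^1)\le0$, and $\Psi_{K+1}(z^{K+1})\ge\sum_k\la z^\pi,u^k\ra-\Gamma\sqrt K$ for every $\pi\in\Pi$. This proves the first claim. The second follows from the continuity of $\Gamma_K(\PP,\cdot)$.
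\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

We may assume that $V\ne\{0\}$, since otherwise the kernel is known. Define
\[
\mathsf h_\QQ(s,a)=\sum_{s'}\Big(\sqrt{\QQ(s'|s,a)}-\sqrt{\PP(s'|s,a)}\Big)^2,\qquad E_k(\QQ)=\sum_{h=1}^H\mathsf h_\QQ(s^k_h,a^k_h),
\]
and let $U_k=\min\{1,E_k(\QQ_k)\}$.

Some $\PP^\circ\in\cN$ is within distance $\epsilon$ of $(1-\epsilon)\PP+\epsilon\PP_0$. By \eqref{eq:john},
\begin{equation}\label{eq:dominate}
\PP^\circ=(1-\epsilon)\PP+\epsilon\PP'\quad\text{for some }\PP'\in\cP .
\end{equation}

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $\PP^\circ\in\cN_{K+1}$, and $\sum_{j<k}E_j(\QQ)\le2\beta$ for all $k\in[K]$ and $\QQ\in\cN_k$.
\end{lemma}

\begin{proof}
For $s'\sim\PP(\cdot|s,a)$, the mean of $\sqrt{\QQ(s'|s,a)/\PP(s'|s,a)}$ is $1-\mathsf h_\QQ(s,a)/2\le e^{-\mathsf h_\QQ(s,a)/2}$. Thus $\exp\big(\frac12[\ell_k(\QQ)-\ell_k(\PP)+\sum_{j\le k}E_j(\QQ)]\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
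\[
\ell_k(\QQ)-\ell_k(\PP)+\sum_{j\le k}E_j(\QQ)\le2\log(|\cN|/\delta)\le\beta-1\quad\text{for all $k$ and all }\QQ\in\cN .
\]
By \eqref{eq:dominate}, $\ell_k(\PP^\circ)\ge\ell_k(\PP)+KH\log(1-\epsilon)\ge\ell_k(\PP)-1$. So $\PP^\circ$ is never removed. Every $\QQ\in\cN_{k+1}$ then has $\ell_k(\QQ)\ge\ell_k(\PP)-1-\beta$, which gives the second claim.
\end{proof}

The next lemma replaces the elliptical potential argument, since Hellinger distance is not quadratic in the parameter.

\begin{lemma}\label{lem:potential}
On the event of Lemma~\ref{lem:mle}, $\sum_{k=1}^KU_k\le C\beta d\iota$.
\end{lemma}

\begin{proof}
For $p\ge0$, let $\psi_p(t)=(\sqrt{p+|t|}-\sqrt p)^2$. This function is even, convex and at most $|t|$. For $t\ge-p$,
\begin{equation}\label{eq:huber}
\psi_p(t)\le(\sqrt{p+t}-\sqrt p)^2\le6\psi_p(t).
\end{equation}
On $(0,\infty)$ the derivative $\psi_p'(t)=1-\sqrt{p/(p+t)}$ is nonnegative and concave, so $\psi_p'(t)/t$ is nonincreasing. Hence $s\mapsto\psi_p(\sqrt s)$ is concave. It vanishes at zero, so it is also subadditive. It follows that
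\begin{equation}\label{eq:parallelogram}
\psi_p(a+b)+\psi_p(a-b)\le2\psi_p\big(\sqrt{a^2+b^2}\big)\le2\psi_p(a)+2\psi_p(b).
\end{equation}
For $v\in V$, define
\[
f_k(v)=\frac1\beta\sum_{h,s'}\psi_{\PP(s'|s^k_h,a^k_h)}\big(v(s'|s^k_h,a^k_h)\big),\qquad F_k(v)=\frac{\|v\|^2}{4d^2}+\sum_{j\le k}f_j(v),\qquad J_k=\int_Ve^{-F_k}.
\]
Let $v_k=\QQ_k-\PP$. By \eqref{eq:john}, \eqref{eq:huber} and Lemma~\ref{lem:mle}, we have $F_{k-1}(v_k)\le3$ and $f_k(v_k)\ge U_k/(6\beta)$.

Consider the two probability densities $q_\pm(v)=e^{-F_{k-1}(v\pm v_k)}/J_{k-1}$. By \eqref{eq:parallelogram},
\[
F_{k-1}(v+v_k)+F_{k-1}(v-v_k)\le2F_{k-1}(v)+6,
\]
so $\int\sqrt{q_+q_-}\ge e^{-3}$. The Cauchy--Schwarz inequality then gives $\int\min\{q_+,q_-\}\ge e^{-6}/2$. Since $f_k$ is even and convex, $\max_\pm f_k(v\pm v_k)\ge f_k(v_k)$ for every $v$. Therefore
\[
1-\frac{J_k}{J_{k-1}}=\frac12\sum_\pm\int q_\pm(v)\big(1-e^{-f_k(v\pm v_k)}\big)\,dv\ge\frac{e^{-6}}4\big(1-e^{-f_k(v_k)}\big)\ge\frac{cU_k}\beta .
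\]
It follows that $\sum_kU_k\le C\beta\log(J_0/J_K)$.

By \eqref{eq:john}, every unit vector of $V$ is a difference of two kernels, so $\sum_{s'}|v(s'|s,a)|\le2\|v\|$. With $\lambda=1/(5dKH)$, we get $\sum_kf_k(\lambda v)\le2KH\lambda\|v\|\le\sqrt{F_0(v)}$. Hence $F_K(\lambda v)\le F_0(v)+1/2$. A change of variables gives $J_K\ge\lambda^de^{-1/2}J_0$, so $\log(J_0/J_K)\le2d\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
By \eqref{eq:dominate}, the values of any policy under $\PP$ and $\PP^\circ$ differ by at most $H\epsilon=1/(2K)$. Using the same policies under both kernels shows that $\Radv(\PP^\circ)\le\Radv(\PP)+1$. The guarantee of the learner attached to $\PP^\circ$ therefore gives
\begin{equation}\label{eq:u1}
\max_\pi\sum_k\la z^\pi_\PP,u^k\ra\le\sum_kG_k(\PP^\circ)+\Radv(\PP)+3 .
\end{equation}

Let $Z_k=\sum_{\QQ\in\cN_k}\exp(\eta\sum_{j<k}G_j(\QQ))$. Since $\cN_{k+1}\subseteq\cN_k$, Hoeffding's lemma gives $\log(Z_{k+1}/Z_k)\le\eta\la p_k,G_k\ra+\eta^2/8$. On the event of Lemma~\ref{lem:mle}, $\log Z_{K+1}\ge\eta\sum_kG_k(\PP^\circ)$. Together with Azuma's inequality, this shows that, outside a further event of probability $\delta$,
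\begin{equation}\label{eq:u2}
\sum_kG_k(\PP^\circ)\le\sum_kG_k(\QQ_k)+2\sqrt{d\iota K}+\sqrt{2K\log(1/\delta)} .
\end{equation}

Let $\bar U_k$ be the conditional mean of $U_k$ given the past, $u^k$ and $\QQ_k$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp(\sum_{j\le k}(\bar U_j/2-U_j))$ is a supermartingale. So $\sum_k\bar U_k\le2\sum_kU_k+2\log(1/\delta)$ outside a third event of probability $\delta$. Returns lie in $[0,1]$, so Lemmas~\ref{lem:tv} and~\ref{lem:potential} give
\begin{equation}\label{eq:u3}
\sum_k\big(G_k(\QQ_k)-\la z^{\pi^k}_\PP,u^k\ra\big)\le14\sum_k\sqrt{\bar U_k}\le14\sqrt{K\sum_k\bar U_k}\le C\beta\sqrt K .
\end{equation}
Adding \eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:u3} completes the proof.
\end{proof}

\section{Proof of the Hardness Results}

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply the blockwise halving adversary of \citet{bendavid2009} to a random list of policies.

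\begin{proof}
The case $K=1$ follows from Lemma~\ref{lem:floor}, so let $K\ge2$.

\paragraph{A prior on policies.}
For $\nu\in\Delta(\Pi)$, write $\bar z=\EE_{\pi\sim\nu}z^\pi$. For each $\pi$, the number $\EE_{x\sim z^\pi}g_K(z^\pi(x)/\bar z(x))$ is continuous in $\nu$. By Kakutani's fixed point theorem, some $\nu$ is supported on the policies that maximize this number. Fix such a $\nu$, draw $\pi\sim\nu$ and $x\sim z^\pi$, and put
\[
\rho=z^\pi(x)/\bar z(x),\qquad p_l=\Pr(\rho>2^l).
\]
Then $\Gamma_K\le\Gamma_K(\PP,\bar z)=\EE g_K(\rho)$.

Let $n=\max\{1,\lfloor L/2\rfloor\}$, so that $n\le K/2$ and $L\le4n$. If $2^i<\rho\le2^{i+1}$ for an integer $i\ge0$, then $\min\{L,\log\rho\}\le1+4\min\{n,i\}$. Using $\sqrt i\le\sum_{l\le i}l^{-1/2}$ and Lemma~\ref{lem:truncate}, we get
\begin{equation}\label{eq:profile}
\Gamma_K\le4+2\sum_{l=1}^n\frac{p_l}{\sqrt l}.
\end{equation}

\paragraph{The adversary.}
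Let $\kappa=\sum_{l\le n}1/l\le2M$ and $T_l=\lceil K/(2\kappa l)\rceil$. Then $\sum_lT_l\le K$. Draw a list of $2^n$ policies independently from $\nu$, and run phases $l=n,n-1,\dots,1$.

At the start of phase $l$ the list has $2^l$ entries. Let $z_+$ and $z_-$ be the mean occupancy measures of its first and second halves, and put $\Delta_l=(z_+-z_-)/2$. For $T_l$ episodes, use
\[
u^k=(1+\varepsilon_k\sgn\Delta_l)/2,
\]
where the $\varepsilon_k$ are independent uniform signs. Let $S_l$ be the sum of the signs in the phase, and let $\sigma_l=\sgn S_l$, with ties broken by a fair coin. Keep the half indexed by $\sigma_l$. In any episodes left after the last phase, use $u^k\equiv1/2$.

Every learner earns $1/2$ per episode in expectation. The signs $\sigma_l$ are independent, uniform and independent of the initial list. So, given everything up to the end of phase $l$, the final survivor has mean occupancy measure $(z_++z_-)/2+\sigma_l\Delta_l$. Comparing with this survivor and using Khintchine's inequality $\EE|S_l|\ge\sqrt{T_l/2}$, we obtain
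\begin{equation}\label{eq:halving}
\Radv\ge\frac12\sum_{l=1}^n\EE|S_l|\cdot\EE\|\Delta_l\|_1\ge\frac14\sqrt{\frac K\kappa}\sum_{l=1}^n\frac{\EE\|\Delta_l\|_1}{\sqrt l}.
\end{equation}

\paragraph{The distance between the halves.}
The list at the start of phase $l$ is still i.i.d.\ from $\nu$. Fix $x$, and write $\Delta_l(x)=2^{-l}\sum_{i\le2^{l-1}}(Y_i-Y_i')$, where the $Y_i$ and $Y_i'$ are independent copies of $z^\pi(x)$. The summands are independent and symmetric, so $\EE|\Delta_l(x)|\ge2^{-l}\,\EE\max_i|Y_i-Y_i'|$.

The events $\mathcal E_i=\{Y_i>2^l\bar z(x)\}$ have probability at most $2^{-l}$ each. With probability at least $1/2$, none of the $\mathcal E_{i'}$ with $i'\ne i$ occurs. Restricting to the disjoint events on which only $\mathcal E_i$ occurs gives
\[
\EE\max_i|Y_i-Y_i'|\ge\sum_i\frac12\,\EE\big[(Y_i-\bar z(x))\ind\{\mathcal E_i\}\big]\ge\frac{2^{l-1}}4\,\EE\big[Y_1\ind\{\mathcal E_1\}\big].
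\]
Summing over $x$ shows that $\EE\|\Delta_l\|_1\ge p_l/8$. By \eqref{eq:profile} and \eqref{eq:halving}, $\Radv\ge\frac1{64}(\Gamma_K-4)\sqrt{K/\kappa}$. This proves the theorem when $\Gamma_K\ge8$. Lemma~\ref{lem:floor} covers the remaining case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $n=4^m$, $N=N_m=2^n$, $H=n^2$ and $\cA=\{0,1\}$. Identify $\{0,1\}^n$ with the field $\mathbb F$ of order $N$. Let $[y]_j$ denote the first $4^j$ bits of $y\in\mathbb F$. For $j\in[m]$, define
\[
\cS_j=\{j\}\times\mathbb F^2\times\{0,1\}^{4^j}.
\]
For $\omega\in\mathbb F$, let $q_{j,\omega}$ be the law of $(j,\alpha,\gamma,[\alpha\omega+\gamma]_j)$ when $(\alpha,\gamma)$ is uniform on $\mathbb F^2$.

The states are the binary strings of length less than $n$, the elements of $\cS_1,\dots,\cS_m$, and one extra state $\bot$. The agent starts at the empty string, and each action appends a bit. The $n$-th action completes a word $\omega\in\mathbb F$. The next state is drawn from $q_{j,\omega}$ with probability $2^{-j}$, for $j\in[m]$, and is $\bot$ otherwise. All these states are absorbing. We have $N^3\le|\cS|\le2N^3$, and so $M\le Cm$.

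\begin{lemma}\label{lem:gap-cap}
If $K\ge n$, then $\Gamma_K\ge3m/16$.
\end{lemma}

\begin{proof}
Fix $\mu$. Let $\pi_\omega$ spell $\omega$ and then play action $0$. For $s$ in the support of $q_{j,\omega}$,
\[
z^{\pi_\omega}(s,0)=(1-n/H)\,2^{-j}N^{-2}\ge\tfrac34\,2^{-j}N^{-2}.
\]
Draw $\omega$ uniformly and $s\sim q_{j,\omega}$. Each state of $\cS_j$ with $\alpha\ne0$ has probability $N^{-2}N_j^{-1}$, so $\EE[\mu(s,0)\ind\{\alpha\ne0\}]\le N^{-2}N_j^{-1}$. By Markov's inequality, $\mu(s,0)\le4N^{-2}N_j^{-1}$ with probability at least $1-1/N-1/4\ge1/2$. On this event the ratio $z^{\pi_\omega}(s,0)/\mu(s,0)$ is at least $2^{4^j-j-3}$, so its image under $g_K$ is at least $2^{j-1}$. Averaging over $\omega$ gives
\[
\Gamma_K(\PP,\mu)\ge\sum_{j=1}^m\frac34\,2^{-j}\cdot\frac12\cdot2^{j-1}=\frac{3m}{16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap-iid}
Let $u^1,\dots,u^t$ be i.i.d.\ in $[0,1]^{\cX}$, with $t\ge N$. Put $\xi^k=u^k-\EE u^k$ and $Z=t^{-1/2}\sum_{k\le t}\xi^k$. Then $\EE\max_{z\in\cZ}|\la z,Z\ra|\le C$.
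\end{lemma}

\begin{proof}
By Hoeffding's lemma, $\EE e^{\lambda Z(x)}\le e^{\lambda^2/8}$ for all $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $2$ gives $\EE e^{Z(x)^2}\le\sqrt2$.

It suffices to consider deterministic policies, each of which spells one word. The first $n$ steps have total weight $1/n$ and involve fewer than $2N$ pairs. They contribute at most $C\sqrt{\log N}/n\le C$ in expectation. The state $\bot$ also contributes at most $C$. For the other states we treat the two actions separately. Fix an action and drop it from the notation. Let
\[
Y_{j,\omega}=\big(\EE_{s\sim q_{j,\omega}}Z(s)^2\big)^{1/2}.
\]
By Jensen's inequality, $\EE e^{Y_{j,\omega}^2}\le\sqrt2$. It remains to prove that
\begin{equation}\label{eq:goal}
\EE\max_{\omega}\sum_{j=1}^m2^{-j}Y_{j,\omega}\le C .
\end{equation}

\paragraph{A short list for each scale.}
Let $\bar q_j$ be uniform on $\cS_j$. Two distinct words have the same hash $[\alpha\omega+\gamma]_j$ with probability $1/N_j$. Hence the functions $q_{j,\omega}/\bar q_j-1$, for $\omega\in\mathbb F$, are orthogonal in $L_2(\bar q_j)$, with squared norm $N_j-1$. For vectors $\xi,\xi'$ with entries in $[-1,1]$, define
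\[
f_{j,\omega}(\xi,\xi')=\sum_{s\in\cS_j}\big(q_{j,\omega}(s)-\bar q_j(s)\big)\xi(s)\xi'(s).
\]
Then $|f_{j,\omega}|\le2$, and Bessel's inequality gives $\sum_\omega f_{j,\omega}^2\le N_j$. Put
\[
\sigma_{j,\omega}^2=\EE f_{j,\omega}(\xi^1,\xi^2)^2,\qquad I_j=\{\omega:\sigma_{j,\omega}^2\ge1/N_j\}.
\]
We have $\sum_\omega\sigma_{j,\omega}^2\le N_j$ and $|I_j|\le N_j^2$. The list $I_j$ depends on the reward distribution, but not on the sample.

\paragraph{Words outside the list.}
Expanding the square gives
\[
Y_{j,\omega}^2\le\EE_{s\sim\bar q_j}Z(s)^2+2+|U_{j,\omega}|,\qquad U_{j,\omega}=\frac1t\sum_{k\ne l}f_{j,\omega}(\xi^k,\xi^l).
\]
Now expand $\EE U_{j,\omega}^4$. Since $f_{j,\omega}$ is bilinear, a term vanishes if some index appears exactly once. There are $O(t^3)$ terms with at most three distinct indices, and each is at most $4\sigma_{j,\omega}^2$. In the other $O(t^4)$ nonzero terms, four indices appear twice each. Their four factors form a four-cycle or two double edges, and so split into two perfect matchings. By Cauchy--Schwarz and independence, each such term is at most $\sigma_{j,\omega}^4$. Consequently
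\[
\sum_{\omega\notin I_j}\EE U_{j,\omega}^4\le C\sum_{\omega\notin I_j}\Big(\sigma_{j,\omega}^4+\frac{\sigma_{j,\omega}^2}t\Big)\le C\Big(1+\frac{N_j}t\Big)\le C .
\]
With empty maxima read as zero, this shows that
\begin{equation}\label{eq:outside}
\EE\max_{\omega\notin I_j}Y_{j,\omega}\le C\quad\text{for every }j\in[m].
\end{equation}

\paragraph{Words on a list.}
Let $W_{i,\omega}=\sum_{j\ge i}2^{-j}Y_{j,\omega}$. Then $2^{i-1}W_{i,\omega}$ is a convex combination of the $Y_{j,\omega}$ and zero, so $\EE\exp(4^{i-1}W_{i,\omega}^2)\le\sqrt2$. Let $W=\max_{i\in[m]}\max_{\omega\in I_i}W_{i,\omega}$. For $v\ge4$, a union bound gives
\[
\Pr(W>v)\le\sqrt2\sum_{i\ge1}\exp\big(4^i(\log4-v^2/4)\big)\le2e^{-v^2/2}.
\]
So $\EE W\le C$.

For each word $\omega$, split the sum in \eqref{eq:goal} at the first index $i$ with $\omega\in I_i$, if there is one. This gives
\[
\sum_j2^{-j}Y_{j,\omega}\le\sum_j2^{-j}\max_{\omega'\notin I_j}Y_{j,\omega'}+W .
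\]
Together with \eqref{eq:outside}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $K\ge|\cS|$. Under i.i.d.\ rewards, play an optimal policy for the empirical mean reward. By Lemma~\ref{lem:gap-iid}, its expected suboptimality after $t\ge N$ episodes is at most $C/\sqrt t$. Hence $\Riid\le N+C\sqrt K\le C\sqrt K$, and Lemma~\ref{lem:floor} gives the matching lower bound.

By Lemma~\ref{lem:gap-cap} and Theorems~\ref{thm:lower} and~\ref{thm:main},
\[
c\,m\sqrt{K/M}\le c\,\Gamma_K\sqrt{K/M}\le\Radv\le C\sqrt{MK}.
\]
Since $M\le Cm$, these inequalities force $M=\Theta(m)$, $\Gamma_K=\Theta(m)$ and $\Radv=\Theta(\sqrt{mK})$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:floor}
Every MDP with $|\cA|\ge2$ satisfies $\Riid\ge\sqrt K/16$.
\end{lemma}

\begin{proof}
Fix an action $a_1$ and put $\Delta=1/(8\sqrt K)$. Let $u(s,a)=\xi$ if $a=a_1$ and $u(s,a)=1-\xi$ otherwise, where $\xi$ is Bernoulli with mean $1/2\pm\Delta$. If $z^k$ gives mass $\alpha$ to action $a_1$, its suboptimality is $2\Delta(1-\alpha)$ in the first case and $2\Delta\alpha$ in the second. The laws of the observations in the two cases are each within total variation $\frac12\sqrt{(1+4\Delta^2)^K-1}<1/4$ of fair coins. So the average of the two expected suboptimalities is at least $\Delta/2$ in each episode.
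\end{proof}

\begin{lemma}\label{lem:truncate}
Let $y,y'$ be finitely supported random elements of $\cZ$ with $\EE[y'\mid y]=y$. Draw $x\sim y'$ and let $\rho=y'(x)/y(x)$. Then
\[
\EE g_K(\rho)\le3+\EE\sqrt{\min\{L,\log_+\rho\}} .
\]
\end{lemma}

\begin{proof}
Let $\lambda(x)=\max_{z\in\cZ}z(x)$. If $\rho>t$, then $y(x)<\lambda(x)/t$. Hence
\[
\Pr(\rho>t)\le\EE\sum_xy'(x)\ind\{y(x)<\lambda(x)/t\}=\EE\sum_xy(x)\ind\{y(x)<\lambda(x)/t\}\le\Lambda/t .
\]
Integrating gives $\EE\log_+(\rho/\Lambda)\le1$. Moreover,
\[
g_K(\rho)^2\le\log(1+e)+\min\{L,\log_+\rho\}+\log_+(\rho/\Lambda).
\]
Take square roots and expectations.
\end{proof}

The last lemma is a truncated form of the subadditivity of Hellinger distance \citep{jayram2009}.

\begin{lemma}\label{lem:tv}
Fix a policy $\pi$ and a kernel $\QQ$. Let $\PP^\pi$ and $\QQ^\pi$ be the trajectory laws, and let $U=\min\{1,\sum_h\mathsf h_\QQ(s_h,a_h)\}$. Then $\TV(\PP^\pi,\QQ^\pi)\le14\sqrt{\EE U}$, where the expectation is under $\PP^\pi$.
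\end{lemma}

\begin{proof}
Write $e_h=\mathsf h_\QQ(s_h,a_h)$ and $b_h=\sqrt{\QQ(s_{h+1}|s_h,a_h)/\PP(s_{h+1}|s_h,a_h)}-1$. Given the trajectory up to $a_h$, the variable $b_h$ has mean $-e_h/2$ and second moment at most $e_h$. With $Y=\prod_h(1+b_h)$,
\[
\TV(\PP^\pi,\QQ^\pi)=\EE(1-Y^2)_+\le2\,\EE(1-Y)_+ .
\]
We have $(1-Y)_+\le|\sum_hb_h|+4\sum_hb_h^2$. This is immediate if some $b_h<-1/2$. Otherwise it follows from $1-Y\le-\log Y$ and $\log(1+b)\ge b-b^2$.

Let $I_h=\ind\{\sum_{i\le h}e_i\le1\}$, which is determined by the trajectory up to $a_h$. Then $\sum_hI_he_h\le U$ and $\Pr(I_H=0)\le\EE U$. By orthogonality of martingale differences, $\EE|\sum_hI_hb_h|\le\EE U/2+\sqrt{\EE U}$. Therefore
\[
\EE(1-Y)_+\le\Pr(I_H=0)+\EE\Big|\sum_hI_hb_h\Big|+4\,\EE\sum_hI_hb_h^2\le\frac{11}2\,\EE U+\sqrt{\EE U}\le7\sqrt{\EE U}.\qedhere
\]
\end{proof}

\end{document}
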